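# Symbolic Feedback in the Refinement Calculus of Reactive Systems: Non-Determinism and Algebraic Loops

Claude

*Autonomous unpublished manuscript*

## Abstract

The Refinement Calculus of Reactive Systems (RCRS) builds components from atomic ones by serial, parallel and feedback composition. Its simplification theorem turns a component into an equivalent atomic one, provided the component has no feedback, or is both deterministic and free of algebraic loops. We extend this theorem without changing the semantics.

Every well formed component can be reduced in polynomial time to one atomic component inside a fixed context. For loop free components, including non-deterministic and non-input-receptive ones, the context can be dropped if auxiliary natural number, array and list variables are allowed. With the same variables, it can be dropped for every deterministic component that has an atomic equivalent at all.

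In general the context is necessary: some Boolean component denotes a plain assertion, yet has no atomic equivalent over any Borel signature. Auxiliary infinite types are also necessary, already for finite-state loop free components.

## 1 Introduction

This paper studies symbolic reasoning about feedback in RCRS, the compositional framework of Preoteasa, Dragomir and Tripakis [1]. RCRS components may be non-deterministic and may reject inputs. Checks such as compatibility and refinement begin by *simplifying* a composite component into an atomic one, which is a symbolic transition system (STS) or a formula of quantified linear temporal logic (QLTL).

The simplification theorem of [1] guarantees success in two cases: the component has no feedback, or it is deterministic and has no algebraic loops. A closed form for the feedback of non-deterministic STS and QLTL components is posed there as an open problem, and algebraic loops are left as future work. The restriction matters because abstracting a block usually makes it non-deterministic. If the block lies inside a feedback, simplification then fails.

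Our results are the following.

1. **Arbitrary components** (Theorem 1). Every well formed component is equivalent to $\mathtt{Frame}(A)$, where $A$ is one QLTL component over the same signature, computed in polynomial time. The context $\mathtt{Frame}$ depends only on the port types of $A$. We also characterize exactly which property transformers components can denote.
2. **Non-determinism** (Theorem 2). Every loop free component simplifies to an atomic one, using auxiliary natural numbers, arrays and lists. STS atoms give an STS. Stateless atoms give a stateless component, with no auxiliary types.
3. **Algebraic loops** (Theorem 3). With the same auxiliary types, every deterministic component has a closed form consisting of two QLTL formulas. This form yields an equivalent atomic component whenever one exists.
4. **Limits** (Theorems 4–6). When both features are present, the frame cannot be removed over any Borel signature, and the validity of a Boolean component can be equivalent to the continuum hypothesis. Finite-state loop free components need not have finite-state equivalents, and their validity is undecidable.

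### 1.1 Contributions and relation to earlier work

To our knowledge, the theorem of [1] is the most general simplification result previously available for this semantics. Theorem 2 covers both of its cases, and our procedure returns the same result on them. Theorem 1 needs neither hypothesis.

We use the definitions of the arXiv version of [1], restated below. In particular, all results concern its feedback operator, and not the different operators of [2]. The encoding in Lemma 5 adapts a classical technique for branching quantifiers [4, 5, 6]. Other borrowed ideas are credited in §7. The proofs have not been mechanized.

## 2 Preliminaries

**Types and traces.** We work in ZFC. Types are nonempty sets, products are flat, and the empty product has one element. A *trace* is an element of $\Sigma^\omega$, and tuples of traces are identified with traces of tuples.

We write $x|t$ for the prefix of $x$ of length $t$, and $x=_t x'$ for $x|t=x'|t$. For a set $H$ of sequences, $H|t=\{x|t : x\in H\}$. For $W\subseteq\Sigma^n$, let $[W]=\{x : x|n\in W\}$. For a relation $r$, $r(x)$ denotes the image of an element or set $x$.

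**Signatures.** A *signature* $L$ is a collection of types and of interpreted function and predicate symbols. It always contains the Booleans and equality, and the *Boolean signature* contains nothing more. The signature $L^+$ adds $(\mathbb N,0,+1,<)$ and closes the types under arrays $\mathbb N\to\Sigma$ and finite lists, with their usual operations.

**QLTL.** Formulas are built from atomic formulas using Boolean connectives, until ($\mathbf U$), and quantifiers over traces. Terms may use the next operator $\bigcirc$. We write $\mathbf G$ for always, and $x\approx y$ for $\mathbf G(x=y)$. We identify a formula with the relation on traces that it defines.

**Numerals.** The *numeral* of $k\in\mathbb N$ is the Boolean trace $1^k0^\omega$. The following notions need no arithmetic types.

| Notion | Formula |
|---|---|
| $k$ is a numeral | $k\ \mathbf U\ \mathbf G\neg k$ |
| $k$ is zero | $\mathbf G\neg k$ |
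| $l=k+1$ | $l\wedge\mathbf G(\bigcirc l=k)$ |
| $z$ holds at time $k$ | $k\ \mathbf U\ (\neg k\wedge z)$ |
| $w=_k w'$ | $\mathbf G(k\Rightarrow w=w')$ |

## 3 Language

### 3.1 Components

An *atomic* component, or *atom*, over $L$ has one of two forms:

- $\mathtt{qltl}(x,y,\varphi)$, with input $x$, output $y$ and a QLTL formula $\varphi$;
- $\mathtt{sts}(x,y,s,\mathit{init},\mathit{trs})$, with state $s$, a satisfiable first-order formula $\mathit{init}(s)$, and a first-order formula $\mathit{trs}(s,x,s',y)$.

An STS with no state is written $\mathtt{stateless}(x,y,\mathit{trs})$. A *deterministic* STS is given by an initial value, a condition on state and input, and expressions for the next state and for each output.

Composite components are $C;C'$, $C\parallel C'$ and $\mathtt{fdbk}(C)$. The last connects the first output of $C$ to its first input. All components are assumed *well formed*, that is, connected ports have equal types. A component is *deterministic* if all its atoms are deterministic STSs.

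### 3.2 The Frame

Let $\mathtt{Id}$ and $\mathtt{Split}$ be the stateless components $u\mapsto u$ and $u\mapsto(u,u)$. Define

$$
\begin{aligned}
\mathtt{Havoc}&=\mathtt{stateless}((),z,\mathtt{true}),\\
\mathtt{Arb}&=\mathtt{fdbk}(\mathtt{Split}),\\
\mathtt{Choice}&=\mathtt{Havoc};(\mathtt{Id}\parallel\mathtt{Arb}),\\
\mathtt{Assume}&=\mathtt{fdbk}\big(\mathtt{stateless}((u,b),v,\ v=(u\Leftrightarrow b))\big).
\end{aligned}
$$

The component $\mathtt{Arb}$ is taken from [3]. At a product type it stands for a parallel composition with one copy per factor. For an atom $A$ with suitable ports, put

$$\mathtt{Frame}(A)=(\mathtt{Id}\parallel\mathtt{Choice}\parallel\mathtt{Choice})\ ;\ A\ ;\ (\mathtt{Id}\parallel\mathtt{Assume}).$$

Observe that $A$ lies outside every feedback.

## 4 Semantics

### 4.1 Property Transformers

A component $C$ denotes a *monotonic property transformer* (MPT) $[\![C]\!]$, which maps sets of output traces monotonically to sets of input traces. We write $C\equiv C'$ if $[\![C]\!]=[\![C']\!]$. The MPT $\mathsf{Skip}$ is the identity, $\mathsf{Fail}$ is constantly $\emptyset$, and $C$ is *valid* if $[\![C]\!]\ne\mathsf{Fail}$.

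A relation $r$ gives three MPTs:

$$[r](q)=\{x: r(x)\subseteq q\},\qquad \{r\}(q)=\{x: r(x)\cap q\neq\emptyset\},\qquad \{r](q)=\{x:\emptyset\ne r(x)\subseteq q\}.$$

The third is a *guarded* property transformer (GPT). An input $x$ is *legal* for it if $r(x)\neq\emptyset$.

The atom $\mathtt{qltl}(x,y,\varphi)$ denotes $\{\varphi]$. For an STS, $x$ is illegal if some finite run on $x$ from an initial state reaches a state with no transition for the next input. The STS denotes the GPT that relates each legal $x$ to the outputs of the infinite runs on $x$.

Serial composition denotes function composition. Parallel composition denotes the product

$$(x,x')\in(S\otimes S')(q)\iff\exists p,p':\ p\times p'\subseteq q\ \wedge\ x\in S(p)\ \wedge\ x'\in S'(p').$$

By monotonicity,

$$(x,x')\in(\mathsf{Skip}\otimes S)(q)\iff x'\in S(\{y:(x,y)\in q\}),\tag{1}$$

and symmetrically for $S\otimes\mathsf{Skip}$.

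The *fusion* of a family $(S_n)$ is defined as follows: $\sigma\in\mathsf{Fusion}_n(S_n)(q)$ iff there are sets $p_n$ with $\bigcap_np_n\subseteq q$ and $\sigma\in S_n(p_n)$ for all $n$. For $S$ with input $(u,x)$ and output $(v,y)$, put

$$
\begin{aligned}
T&=[u,y,x\leadsto u,x,x]\circ(S\otimes\mathsf{Skip}),\\
\mathsf{Feedback}(S)&=\{x\leadsto u,y,x\}\circ\mathsf{Fusion}_{n\in\mathbb N}\big(T^n\circ E_{\max(n-1,0)}\big)\circ[u,y,x\leadsto y],
\end{aligned}
$$

where $E_n=[\,=_n\,]$. The relation in the first factor keeps $x$ and allows any $u,y$. Finally, $[\![\mathtt{fdbk}(C)]\!]=\mathsf{Feedback}([\![C]\!])$.

We use the following results of [1].

- **(F1)** Every atom is equivalent to a QLTL atom over the same signature, given by an explicit formula of polynomial size.
- **(F2)** $\{r]\otimes\{r']$ is the GPT of the product relation. Also $\{r]\circ\{r']=\{r'']$, where $r''(x)=r'(r(x))$ if every element of $r(x)$ is legal for $r'$, and $r''(x)=\emptyset$ otherwise.
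- **(F3)** The serial or parallel composition of two atoms is equivalent to a computable atom over the same signature. The latter is an STS if both atoms are, and stateless if both are.
- **(F4)** Call a deterministic STS *decomposable* if its first input is not free in the expression for its first output. Its feedback is equivalent to the deterministic STS obtained by substituting that expression for that input and removing the two ports.

### 4.2 Unfolding Feedback

Fix $S$ as above and a trace $x$. For a set $h$ of pairs $w=(v,y)$, let

$$T_x(h)=\{(u,y):(u,x)\in S(h)\}.$$

Membership does not depend on $y$, so we also write $u\in T_x(h)$.

**Lemma 1.** *For any MPT $S$, we have $x\in\mathsf{Feedback}(S)(q)$ iff there are a trace $u$ and sets $W_n\subseteq(\Sigma_u\times\Sigma_y)^n$ such that*

1. *$u\in T_x^{\,n+1}([W_n])$ for all $n\geq 0$, and*
2. *$y\in q$ for every $(v,y)\in\bigcap_n[W_n]$.*

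*Proof.* For a set $g$ of triples, let $g_x=\{w:(w,x)\in g\}$. By (1), $(Tg)_x=T_x(g_x)$.

Suppose that an initial triple $(u,y,x)$ and sets $p_n$ witness $x\in\mathsf{Feedback}(S)(q)$. The factor of index $0$ forces $p_0$ to contain all triples. The set $(E_np_{n+1})_x$ is closed under $=_n$, so it equals some $[W_n]$. The factor of index $n+1$ now gives condition 1. Condition 2 follows from $[W_n]\subseteq(p_{n+1})_x$.

Conversely, let $p_0$ contain all triples and take $p_{n+1}=[W_n]\times\Sigma_x^\omega$. This set is fixed by $E_n$, so the two conditions give the required witnesses. ∎

Let $r$ relate inputs $(u,x)$ to outputs $(v,y)$. An *$x$-chain of length $n$ from $u$* is a sequence $u=u_0,\dots,u_n$ in which each $u_{k+1}$ is the first coordinate of an element of $r(u_k,x)$. Let $\mathsf{Reach}_n(u,x)$ be the set of last elements of these chains, and put

$$
\begin{aligned}
\mathsf{Out}_n(u,x)&=\textstyle\bigcup\{r(u',x):u'\in\mathsf{Reach}_n(u,x)\},\\
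\mathsf{Lim}(u,x)&=\{w:\ w|n\in\mathsf{Out}_n(u,x)|n\ \text{ for all }n\}.
\end{aligned}
$$

Call $u$ *safe for $x$* if $r(u',x)\neq\emptyset$ for all $n$ and all $u'\in\mathsf{Reach}_n(u,x)$.

**Lemma 2.** *We have $x\in\mathsf{Feedback}(\{r])(q)$ iff some $u$ that is safe for $x$ satisfies $\mathsf{Lim}(u,x)\subseteq\Sigma_u^\omega\times q$.*

*Proof.* By induction on $n$, $u\in T_x^{\,n+1}(h)$ holds iff $\mathsf{Out}_n(u,x)\subseteq h$ and $r(u',x)\ne\emptyset$ for all $u'\in\mathsf{Reach}_k(u,x)$ with $k\le n$. So condition 1 of Lemma 1 says that $u$ is safe and that $W_n\supseteq\mathsf{Out}_n(u,x)|n$ for all $n$. For the least such sets, $\bigcap_n[W_n]=\mathsf{Lim}(u,x)$. ∎

**Example: the parts of the frame.** For $\mathtt{Split}$, every $u$ is safe and $\mathsf{Lim}(u)=\{(u,u)\}$. Hence $[\![\mathtt{Arb}]\!](q)$ holds iff $q\ne\emptyset$, and this remains true at product types. By (1), $[\![\mathtt{Choice}]\!](q)$ holds iff $\forall z\,\exists e:(z,e)\in q$, that is, iff $q$ contains the graph of a total function. Therefore

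$$x\in[\![\mathtt{Id}\parallel\mathtt{Choice}\parallel\mathtt{Choice}]\!](q)\iff\exists f,g\ \forall z,z':\ (x,z,f(z),z',g(z'))\in q.\tag{2}$$

For the body of $\mathtt{Assume}$, every $u$ is again safe. If $\mathbf Gb$ holds, then $\mathsf{Lim}(u,b)=\{u\}$. If $b$ is false at time $t$, then bit $t$ alternates along the unique chain, so $\mathsf{Lim}(u,b)=\emptyset$. Thus

$$(y,b)\in[\![\mathtt{Id}\parallel\mathtt{Assume}]\!](q)\iff(\mathbf Gb\Rightarrow y\in q).\tag{3}$$

### 4.3 Dependencies and Loop Free Components

In [1], loop freedom is defined only for deterministic components. We now extend it. For a set $J$ of ports, write $x=_{t,J}x'$ if $x=_tx'$ and $x_j(t)=x'_j(t)$ for all $j\in J$.

**Definition 1.** Let $D$ relate output ports to input ports. A GPT $\{r]$ *respects* $D$ if the following holds for every time $t$ and every set $I$ of output ports. Whenever $x,x'$ are legal, $x=_{t,D(I)}x'$ and $y\in r(x)$, there is $y'\in r(x')$ with $y=_{t,I}y'$.

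We call the case $I=\emptyset$ *causality*.

For an STS, a first-order condition on single steps is sufficient. It requires, for every $I$ and every state, that two enabled inputs which agree on $D(I)$ allow the same values of $(y_i)_{i\in I}$. To obtain $y'$, keep the first $t$ steps of the run on $x$ and apply the condition at step $t$. The run can then be continued forever, since $x'$ is legal.

In particular, every STS respects the full relation. A deterministic STS respects the relation "$x_j$ is free in the expression for $y_i$", which is the one used in [1].

Given a relation $\mathbf{OI}(A)$ for each atom $A$, extend $\mathbf{OI}$ to composite components as in [1]. Serial composition composes the relations and parallel composition takes their disjoint union. Feedback sends $D$ to

$$D^\circ=\{(i,j):\ i,j\neq1,\ \text{ and }(i,j)\in D\text{ or both }(i,1),(1,j)\in D\},$$

after which the remaining ports are renumbered.

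**Definition 2.** A component is *loop free* if the atoms that lie under a feedback can be assigned relations which they respect, in such a way that $(1,1)\notin\mathbf{OI}(C')$ for every subterm $\mathtt{fdbk}(C')$.

Both cases of the theorem of [1] are loop free in this sense.

**Lemma 3.** *If $\{r]$ respects $D$ and $\{r']$ respects $D'$, then their serial composition respects the composite relation, and their product respects the disjoint union.*

*Proof.* We use (F2). For the product, apply Definition 1 to each factor.

For the serial composition, let $x=_{t,D(D'(I))}x'$ be legal, let $y\in r(x)$, and let $z\in r'(y)$. There is $y'\in r(x')$ with $y=_{t,D'(I)}y'$. Both $y$ and $y'$ are legal for $r'$, so some $z'\in r'(y')$ has $z=_{t,I}z'$. ∎

In general, the feedback of a GPT is not a GPT, as $\mathtt{Arb}$ and $\mathtt{Assume}$ show. The next lemma shows that it is one when there is no algebraic loop.

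**Lemma 4.** *Let $\{r]$ respect $D$, with $(1,1)\notin D$. Call $x$ good if some $u$ is safe for it.*

1. *For good $x$, the set $P_t(x)=\mathsf{Out}_N(u,x)|t$ is the same for all safe $u$ and all $N\geq t$. Among good $x$, it depends only on $x|t$.*
2. *For good $x$, the set $\mathsf{Lim}(x)=\mathsf{Lim}(u,x)$ is the same for all safe $u$, and $\mathsf{Lim}(x)|t=P_t(x)\neq\emptyset$.*
3. *$\mathsf{Feedback}(\{r])=\{r^\circ]$, where $r^\circ(x,y)$ holds iff $x$ is good and $(v,y)\in\mathsf{Lim}(x)$ for some $v$.*
4. *$\{r^\circ]$ respects $D^\circ$.*

*Proof.* Let $u$ be safe for $x$, let $u'$ be safe for $x'$, and suppose $x=_tx'$. We claim that every $x$-chain $(u_k)$ from $u$ has a *copy*, meaning an $x'$-chain $(u'_k)$ from $u'$ of the same length with $u_k=_{\min(k,t)}u'_k$ for all $k$.

We build the copy by induction on $k$. By safety, $(u_k,x)$ and $(u'_k,x')$ are legal. If $k<t$, they are related by $=_{k,D(\{1\})}$, because $1\notin D(\{1\})$ and $x(k)=x'(k)$. Definition 1 then provides $u'_{k+1}=_{k+1}u_{k+1}$. If $k\geq t$, causality provides $u'_{k+1}=_tu_{k+1}$.

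*Part 1.* For $N\geq t$, copy a chain of length $N$ and apply causality once more. By symmetry, this gives

$$\mathsf{Out}_N(u,x)|t=\mathsf{Out}_N(u',x')|t.$$

Moreover, $\mathsf{Out}_{N+1}(u,x)$ is the union of the sets $\mathsf{Out}_N(u_1,x)$ over $u_1\in\mathsf{Reach}_1(u,x)$. There is at least one such $u_1$, and all of them are safe for $x$. So the set of prefixes does not depend on $N$ either.

*Part 2.* Safety gives $P_t(x)\neq\emptyset$. Taking $N=t+1$ gives $P_t(x)=P_{t+1}(x)|t$. Hence every element of $P_t(x)$ extends, one step at a time, to a trace whose prefixes all lie in the sets $P_n(x)$. These traces are exactly the elements of $\mathsf{Lim}(u,x)$.

*Part 3.* This follows from part 2 and Lemma 2.

*Part 4.* Let $1\notin I$, and let $x=_{t,D^\circ(I)}x'$ be good, with safe traces $u$ and $u'$. Let $w\in\mathsf{Lim}(x)$. Choose a chain $u_0,\dots,u_{t+1}$ from $u$ and $\hat w\in r(u_{t+1},x)$ with $\hat w=_{t+1}w$. Copy the chain as far as $u'_t=_tu_t$, and continue as follows.

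- If $1\in D(I)$, then $D(\{1\})\subseteq D^\circ(I)$. So $(u_t,x)=_{t,D(\{1\})}(u'_t,x')$, and we can choose $u'_{t+1}=_{t+1}u_{t+1}$.
- Otherwise, choose $u'_{t+1}=_tu_{t+1}$ by causality.

Since $D(I)\setminus\{1\}\subseteq D^\circ(I)$, both cases give $(u_{t+1},x)=_{t,D(I)}(u'_{t+1},x')$. Thus some $\hat w'\in r(u'_{t+1},x')$ has $\hat w=_{t,I}\hat w'$. Its prefix of length $t+1$ lies in $P_{t+1}(x')$, so by part 2 it extends to some $w'\in\mathsf{Lim}(x')$. Then $w=_{t,I}w'$, as required. ∎

## 5 Symbolic Reasoning

### 5.1 Simplification of Arbitrary Components

A *trace formula* is built from QLTL formulas and atomic formulas $R(t)$, using Boolean connectives and quantifiers over traces. Here $R$ is an uninterpreted symbol for a relation on traces, and $t$ is a tuple of variables.

**Definition 3.** A *second-order contract* is a trace formula $\theta(x;Q,\bar R)$ with free variables $x$ and relation symbols $Q,\bar R$, where $Q$ stands for a set of output traces. It denotes the MPT

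$$q\mapsto\{x:\ \exists Q\subseteq q\ \exists\bar R:\ \theta(x;Q,\bar R)\}.$$

**Lemma 5.** *From a second-order contract over $L$, one can compute in polynomial time a QLTL atom $A$ over $L$ such that $\mathtt{Frame}(A)$ denotes the same MPT.*

*Proof.* Treating QLTL subformulas as atomic, put the contract in prenex form

$$\forall z_1\exists e_1\cdots\forall z_k\exists e_k:\ \mu.$$

List the occurrences of relation symbols in $\mu$ as $R_1(t_1),\dots,R_l(t_l)$. The symbols may repeat and may include $Q$. Add one more occurrence $R_0(t_0)=Q(y)$, with $y$ fresh.

Put $z=(z_1,\dots,z_k,y)$ and $e=(e_1,\dots,e_k,b_0,\dots,b_l)$, where the $b_i$ are Boolean. Primes denote copies of all variables other than $x$. Let $\beta$ be the conjunction of the following formulas:

- (a) $z\approx z'\Rightarrow e\approx e'$;
- (b) $(z_1,\dots,z_j)\approx(z'_1,\dots,z'_j)\Rightarrow e_j\approx e'_j$, for each $j\leq k$;
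- (c) $t_i\approx t'_j\Rightarrow(\mathbf Gb_i\Leftrightarrow\mathbf Gb'_j)$, whenever $R_i$ and $R_j$ are the same symbol, including $i=j$;
- (d) $\mu$, with each $R_i(t_i)$ replaced by $\mathbf Gb_i$.

Define

$$A=\mathtt{qltl}\big((x,z,e,z',e'),\ (\hat y,\hat b),\ \beta\wedge\hat y\approx y\wedge\hat b\approx b_0\big).$$

By (2) and (3), $x\in[\![\mathtt{Frame}(A)]\!](q)$ iff there are functions $f,g$ such that

$$\beta\wedge(\mathbf Gb_0\Rightarrow y\in q)\quad\text{for all }z,z',\text{ where }e=f(z),\ e'=g(z').\tag{4}$$

Suppose the contract holds at $x$ for some $Q\subseteq q$ and $\bar R$. Let $f=g$ return the values of Skolem functions for the $e_j$. As $b_i$, let it return the constant trace with the truth value of $R_i(t_i)$. Then (4) holds.

Conversely, assume (4). By (a), $f=g$. By (b), $e_j$ depends only on $z_1,\dots,z_j$. Interpret each symbol $R$ as the set of values taken by $t_i$ at $(x,z,f(z))$, over all $z$ and $i$ for which $R_i$ is $R$ and $\mathbf Gb_i$ holds.

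By (c), at every $(x,z,f(z))$ the formula $R_i(t_i)$ is now true exactly when $\mathbf Gb_i$ is. So (d) shows that the contract holds, with the $e_j$ as Skolem functions. Finally, let $y\in Q$ and take any $z$ ending in $y$. Then $\mathbf Gb_0$ holds, so $y\in q$. Hence $Q\subseteq q$. ∎

**Lemma 6.** *From a component over $L$, one can compute in polynomial time a second-order contract over $L$ that denotes the same MPT.*

*Proof.* We recursively define a formula $\mathrm{wp}_C(x,Q)$ that expresses $x\in[\![C]\!](Q)$. For now, it may contain existential relation quantifiers in positive positions. By (F1), we may assume that all atoms are QLTL atoms. Put

$$
\begin{aligned}
\mathrm{wp}_{\mathtt{qltl}(x,y,\varphi)}(x,Q)&=(\exists y:\varphi)\wedge\forall y\,(\varphi\Rightarrow Q(y)),\\
\mathrm{wp}_{C;C'}(x,Q)&=\exists M:\ \mathrm{wp}_C(x,M)\wedge\forall y\,(M(y)\Rightarrow\mathrm{wp}_{C'}(y,Q)),\\
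\mathrm{wp}_{C\parallel C'}((x,x'),Q)&=\exists M,M':\ \mathrm{wp}_C(x,M)\wedge\mathrm{wp}_{C'}(x',M')\\
&\qquad\wedge\forall y,y'\,(M(y)\wedge M'(y')\Rightarrow Q(y,y')).
\end{aligned}
$$

These clauses are correct by the definitions and monotonicity.

The formula $\mathrm{wp}_{\mathtt{fdbk}(C)}(x,Q)$ states that there are a pair of traces $w_0$ and a relation $M$ satisfying the following four conditions, in which $n,k$ range over numerals:

$$
\begin{aligned}
&\forall n,w,w':\ w=_nw'\wedge M(n,0,w)\Rightarrow M(n,0,w'),\\
&\forall n,k,u,y:\ M(n,k+1,u,y)\Rightarrow\mathrm{wp}_C\big((u,x),M(n,k,\cdot)\big),\\
&\forall n:\ M(n,n+1,w_0),\\
&\forall v,y:\ (\forall n:M(n,0,v,y))\Rightarrow Q(y).
\end{aligned}
$$

The first condition says that $M(n,0,\cdot)$ has the form $[W_n]$. The second gives $M(n,k,\cdot)\subseteq T_x^k([W_n])$, by induction on $k$. The last two then give the conditions of Lemma 1. Conversely, from witnesses for Lemma 1 we obtain a solution by setting $M(n,k,\cdot)=T_x^k([W_n])$.

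Now move all relation quantifiers to the front. They occur only positively, and they pass a universal trace quantifier by the equivalence

$$\forall z\,\exists R:\psi(R)\iff\exists R'\,\forall z:\psi(R'(z,\cdot)),$$

which uses the axiom of choice. The result has the form $\exists\bar R:\theta$. Since $[\![C]\!]$ is monotonic, the contract $\theta$ denotes it.

Each clause uses the formula of each immediate subterm once, and each relation symbol gains at most one argument per variable. The construction is therefore polynomial. ∎

**Theorem 1.** *An MPT is denoted by a well formed component over $L$ iff it is denoted by a second-order contract over $L$. Moreover, from any well formed component $C$ over $L$, one can compute in polynomial time a QLTL atom $A$ over $L$ with*

$$C\equiv\mathtt{Frame}(A).$$

*Proof.* Combine Lemmas 5 and 6. ∎

### 5.2 Simplification of Loop Free Components

Let $C$ be an atom with input $(u,x)$ and output $(v,y)$. We define an atom $C^\circ$ according to the most specific kind of $C$.

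**QLTL components.** Let $\varphi$ be the formula of $C$. Here $n,k$ range over constant traces of type $\mathbb N$, and $d$ is a trace of arrays, so $d[0],d[1],\dots$ is an arbitrary sequence of traces. Put

$$
\begin{aligned}
\mathit{reach}(n,u,x,u')&=\exists d:\ d[0]\approx u\wedge d[n]\approx u'\wedge\forall k<n\ \exists y:\varphi(d[k],x,d[k+1],y),\\
\mathit{out}(n,u,x,w)&=\exists u':\ \mathit{reach}(n,u,x,u')\wedge\varphi(u',x,w),\\
\mathit{lim}(u,x,w)&=\forall n\,\exists w':\ \mathit{out}(n,u,x,w')\wedge w=_nw',\\
\mathit{safe}(u,x)&=\forall n,u':\ \mathit{reach}(n,u,x,u')\Rightarrow\exists w:\varphi(u',x,w).
\end{aligned}
$$

In these formulas, $w=_nw'$ abbreviates

$$\exists c:\ c=0\wedge\mathbf G\big(\bigcirc c=c+1\wedge(c<n\Rightarrow w=w')\big).$$

The four formulas are over $L^+$, and they define the corresponding notions of §4.2. Set

$$C^\circ=\mathtt{qltl}\big(x,\ y,\ \exists u,v:\mathit{safe}(u,x)\wedge\mathit{lim}(u,x,(v,y))\big).$$

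**STS components.** Obtain $\varphi$ by (F1). Let $\mathit{Pref}$ be the set of finite prefixes of the traces $(x,w)$ satisfying $\exists u:\mathit{safe}(u,x)\wedge\mathit{lim}(u,x,w)$. This set has a first-order definition over $L^+$, obtained by representing traces as arrays and writing out the semantics of the temporal operators. With a list $h$ as state, set

$$C^\circ=\mathtt{sts}\big(x,\ y,\ h,\ h=\varepsilon,\ \exists v:\ h'=h\cdot(x,v,y)\wedge h'\in\mathit{Pref}\big).$$

**Stateless components.** Let $\tau(u,x,v,y)$ be the formula of $C$, and let $V(x,v)=\exists u,y:\tau$. Set

$$C^\circ=\mathtt{stateless}\big(x,\ y,\ (\forall u:V(x,u)\Rightarrow\exists v,y:\tau)\wedge(\exists u,v:V(x,u)\wedge\tau)\big).$$

**Lemma 7.** *If $[\![C]\!]=\{r]$ respects a relation that does not contain $(1,1)$, then $\mathtt{fdbk}(C)\equiv C^\circ$.*

*Proof.* The QLTL case is Lemma 4.

*STS case.* Let $x$ be good. By Lemma 4, the states of $C^\circ$ reachable in $t$ steps on $x$ are the pairs $(x|t,p)$ with $p\in P_t(x)$. Each of them has a successor for the input $x(t)$. So $x$ is legal for $C^\circ$, and the infinite runs spell exactly the elements of $\mathsf{Lim}(x)$.

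It remains to show that every $x$ legal for $C^\circ$ is good. Let $Z$ be the set of traces $w$ such that all prefixes of $(x,w)$ lie in $\mathit{Pref}$. It is nonempty, since $C^\circ$ has an infinite run on $x$.

Take $(v,y)\in Z$. For each $t$ there are a good $x'=_tx$, a trace $u'$ safe for $x'$, and $(v',y')\in\mathsf{Out}_t(u',x')$ with $v'=_tv$. Since $v'\in\mathsf{Reach}_{t+1}(u',x')$, the input $(v',x')$ is legal for $C$. Illegality for an STS is witnessed by a finite prefix, and $t$ is arbitrary. Hence $(v,x)$ is legal for $C$.

Now let $w\in r(v,x)$. For each $t$, with $x',u',v'$ as above, causality gives

$$w'\in r(v',x')\subseteq\mathsf{Out}_{t+1}(u',x')\quad\text{with}\quad w'=_tw.$$

So $w|t\in P_t(x')$, and therefore $(x,w)|t\in\mathit{Pref}$. We have shown that $\emptyset\neq r(v,x)\subseteq Z$ for all $(v,y)\in Z$. Every such $v$ is thus safe for $x$.

*Stateless case.* Apply Definition 1 to constant traces, with $t=0$ and $I=\{1\}$. It shows that every enabled pair of values $(u,x)$ allows exactly the values in $V(x,\cdot)$ as first output.

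For a trace $x$, let $\Pi=\prod_tV(x(t),\cdot)$. Whenever $(u,x)$ is legal, we then have $\mathsf{Reach}_1(u,x)=\Pi$. So $x$ is good iff $\Pi\neq\emptyset$ and $(u,x)$ is legal for all $u\in\Pi$. This is precisely legality for $C^\circ$.

For good $x$, safe $u$ and $n\geq1$, we obtain

$$\mathsf{Out}_n(u,x)=\prod_t\{(v,y):\ \exists u':V(x(t),u')\wedge\tau(u',x(t),v,y)\}.$$

This product therefore equals $\mathsf{Lim}(x)$, and its projection on $y$ is the output set of $C^\circ$. ∎

The procedure $\mathbf{atomic}^+$ works bottom-up. It handles serial and parallel compositions by (F3). At a feedback, it applies (F4) if the simplified body is decomposable, and the operation $(\cdot)^\circ$ otherwise. It agrees with the procedure of [1] whenever that procedure succeeds.

**Theorem 2.** *Let $C$ be a loop free component over $L$. Then $\mathbf{atomic}^+(C)$ is an atom over $L^+$ equivalent to $C$. In particular, $[\![C]\!]$ is a GPT. If all atoms of $C$ are STSs, the result is an STS. If all are stateless, the result is a stateless component over $L$.*

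*Proof.* Fix an assignment as in Definition 2. By induction, using (F2) and Lemmas 3 and 4, every subterm $C'$ that lies under a feedback denotes a GPT respecting $\mathbf{OI}(C')$. This is a property of $[\![C']\!]$, so it passes to any equivalent atom.

A second induction, using (F3), (F4) and Lemma 7, shows that every step of the procedure preserves equivalence and the stated kind of component. ∎

**Example.** Over the reals, let

$$C=\mathtt{stateless}\big((u,x),(v,y),\ u\neq0\wedge x\leq v\leq x+1\wedge y=1/u\big).$$

This component is non-deterministic, rejects some inputs, and respects $\{(1,2),(2,1)\}$. Theorem 2 gives

$$\mathtt{fdbk}(C)\equiv\mathtt{stateless}\big(x,\ y,\ (x>0\vee x<-1)\wedge\exists u:\ x\leq u\leq x+1\wedge y=1/u\big).$$

The first conjunct is the inferred condition that rules out division by zero.

### 5.3 Simplification of Deterministic Components with Algebraic Loops

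For a set $m$ of input traces and a relation $a$, define the MPT

$$\langle m,a\rangle(q)=m\cup\{a\}(q).$$

**Theorem 3.** *From a deterministic component $C$ over $L$, one can compute QLTL formulas $m(x)$ and $a(x,y)$ over $L^+$ with $[\![C]\!]=\langle m,a\rangle$. The component $C$ is equivalent to an atom, over any signature, iff $m$ is empty and $a$ is a partial function. In that case, $C\equiv\mathtt{qltl}(x,y,a)$.*

*Proof.* We construct $m$ and $a$ by induction. A deterministic atom denotes $\{r]$ for a partial function $r$, and then $\{r]=\langle\emptyset,r\rangle$.

For serial composition,

$$\langle m,a\rangle\circ\langle m',a'\rangle=\big\langle m\vee\exists y\,(a\wedge m'),\ \ \exists y\,(a\wedge a')\big\rangle.$$

For the product, put $\ell=m\vee\exists y:a$, and define $\ell'$ likewise. Then

$$\langle m,a\rangle\otimes\langle m',a'\rangle=\big\langle(m\wedge\ell')\vee(\ell\wedge m'),\ \ a\wedge a'\big\rangle.$$

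Indeed, membership on the left implies $\ell\wedge\ell'$. If neither $m$ nor $m'$ holds, it also gives related outputs $(y,y')\in p\times p'\subseteq q$. For the converse, take one of $p,p'$ empty and the other full, or take two singletons.

For the feedback of $\langle m,a\rangle$, form chains using $a$. Let $a^\circ(x,y)$ say that $(v,y)\in\mathsf{Lim}(u,x)$ for some $u,v$. Let $m^\circ(x)$ say that some $u$ satisfies one of the following:

- (α) $m(u',x)$ holds for some $k$ and some $u'\in\mathsf{Reach}_k(u,x)$;
- (β) all the sets $\mathsf{Out}_j(u,x)$ are nonempty, and there are $n<l$, $w\in\mathsf{Out}_n(u,x)$ and $w'\in\mathsf{Out}_l(u,x)$ with $w\neq_nw'$.

Both are expressible using the formulas of §5.2. We claim that the feedback equals $\langle m^\circ,a^\circ\rangle$. By induction on $n$, $u\in T_x^{\,n+1}(h)$ holds iff (α) holds with $k\leq n$, or $\mathsf{Out}_n(u,x)$ meets $h$.

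Suppose that $u$ and $(W_n)$ satisfy Lemma 1, and that $x\notin m^\circ$. Since (α) fails, we can pick $w_n\in\mathsf{Out}_n(u,x)\cap[W_n]$ for every $n$. Since (β) fails, $w_n=_nw_l$ whenever $n<l$. So some $w=(v,y)$ has $w=_nw_n$ for all $n$. This $w$ lies in $\mathsf{Lim}(u,x)$ and in every $[W_n]$, which gives $y\in a^\circ(x)\cap q$.

For the converse, we supply witnesses for Lemma 1 in each case.

- Under (α), take $W_n$ full for $n<k$ and empty for $n\geq k$. The chain leading to $u'$ shows that $\mathsf{Out}_n(u,x)\ne\emptyset$ for $n<k$.
- Under (β), take $W_n=\{w|n\}$ and $W_l=\{w'|l\}$, and take all other sets full.
- If $w=(v,y)\in\mathsf{Lim}(u,x)$ and $y\in q$, take $W_n=\{w|n\}$ for all $n$.

The intersection $\bigcap_n[W_n]$ is empty in the first two cases and equals $\{w\}$ in the third. This proves the claim.

Finally, suppose $C$ is equivalent to an atom, so that $\langle m,a\rangle=\{r]$ for some $r$. Evaluating at $\emptyset$ gives $m=\emptyset$. Evaluating at $\{y\}$ shows that $y\in a(x)$ implies $r(x)=\{y\}$, so $a$ is a partial function. Conversely, these two conditions give $\langle m,a\rangle=\{a]$. ∎

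## 6 Limits of Simplification

### 6.1 The Frame Is Necessary

A component that does not denote a GPT has no atomic equivalent. By Theorems 2 and 3, this is the only obstruction for components that are loop free or deterministic. We now show that there is another obstruction in general.

Call a signature *Borel* if its types are standard Borel spaces and its symbols have Borel interpretations. This includes integer and real arithmetic with the usual analytic functions. If $L$ is Borel, then so is $L^+$.

We use two standard facts about projective sets (see [11]).

- Each class $\boldsymbol\Sigma^1_k$ is closed under countable unions and intersections, Borel preimages and projections.
- Every projective subset of $2^\omega$ is definable in second-order arithmetic from one set parameter.

**Theorem 4.** *There is a component $C$ over the Boolean signature with $[\![C]\!](q)=\Delta\cap q$, where $\Delta\subseteq2^\omega$ is not projective. Although $[\![C]\!]$ is a GPT, $C$ is not equivalent to any atom over a Borel signature. Nor is it equivalent to such an atom placed in a frame with only one copy of $\mathtt{Choice}$.*

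*Proof.* Regard Boolean traces as sets of numbers, and numerals as numbers. Let $\theta_0$ state that, on numerals, the relation symbols $\mathit{Plus}$ and $\mathit{Times}$ are graphs of total functions satisfying the recursion equations for addition and multiplication. This determines them on numerals. Under $\theta_0$, every formula of second-order arithmetic can therefore be written as a trace formula.

Let $\theta_1$ state Tarski's inductive truth clauses for a relation $\mathit{Sat}$ between codes of formulas of second-order arithmetic and traces that code assignments. These clauses form a single sentence. The true satisfaction relation obeys them, and by induction on formulas every solution agrees with it on such codes.

Effectively enumerate the formulas $\psi_j$ of second-order arithmetic with two free set variables, and let

$$\Delta=\{x:\ x=0^j1z\text{ for some }j,z\text{ such that }\psi_j(z,x)\text{ is false}\}.$$

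Under $\theta_0\wedge\theta_1$, this set is defined by a trace formula $\delta(x)$. The contract $\theta_0\wedge\theta_1\wedge\delta(x)\wedge Q(x)$ denotes $q\mapsto\Delta\cap q$, and Lemma 5 turns it into a component $C$.

If $\Delta$ were projective, it would equal $\{x:\psi_j(z,x)\}$ for some $j$ and $z$. The trace $0^j1z$ would then belong to $\Delta$ iff it did not. So $\Delta$ is not projective.

Over a Borel signature, every QLTL formula defines a projective set, by induction on the formula. In the case of until, one takes a countable union of finite intersections of shift preimages, all within one class $\boldsymbol\Sigma^1_k$.

Now evaluate the candidate equivalents at the full set of outputs. By (F1), an atom gives a set defined by $\exists y:\varphi$. An atom in a frame with one $\mathtt{Choice}$ gives a set defined by $\forall z\,\exists e,y,b:\varphi$. Both sets are projective, so neither is $\Delta$. ∎

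**Theorem 5.** *There is a component over the Boolean signature that denotes $\mathsf{Skip}$ if the continuum hypothesis holds, and $\mathsf{Fail}$ otherwise. If ZFC is consistent, the validity of this component is therefore independent of ZFC.*

*Proof.* Apply Lemma 5 to the following contract, in which $n$ ranges over numerals:

$$\big(\forall n,a,c,c':R(n,a,c)\wedge R(n,a,c')\Rightarrow c\approx c'\big)\wedge\big(\forall a,c\ \exists n:R(n,a,c)\vee R(n,c,a)\big)\wedge Q(x).$$

A suitable $R$ exists iff one can assign a countable set $K(a)\subseteq 2^\omega$ to each $a\in2^\omega$, so that $c\in K(a)$ or $a\in K(c)$ for all $a,c$. This is equivalent to the continuum hypothesis, by the following argument of Sierpiński (see [12]).

If the hypothesis holds, well-order $2^\omega$ in type $\omega_1$ and let $K(a)=\{c:c\leq a\}$. If it fails, suppose that $K$ exists. Take a set $H$ of $\aleph_1$ traces and a trace $c$ outside $\bigcup_{a\in H}K(a)$. Then $H\subseteq K(c)$, which is impossible. ∎

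### 6.2 Infinite Types Are Necessary

**Theorem 6.**

1. *There is a Boolean STS $B$ that accepts all inputs, such that $\mathtt{fdbk}(B)$ is loop free but is not equivalent to any atom using only finite types.*
2. *Validity is undecidable for loop free components with one feedback whose atoms are STSs over finite types.*

*Proof.* Let $\Gamma$ be a finite type with a blank symbol, let $c\in\Gamma^\omega$ be eventually blank, and let $f:\Gamma^3\to\Gamma$. Reading blanks at negative times, define

$$F(u)(t)=f\big(u(t-3),u(t-2),u(t-1)\big).$$

Let $B$ have input $u$ and output $(v,y)$. Its initial state selects one of two behaviors: $v=y=c$, or $v=y=F(u)$. This needs finitely many states. The current output depends only on the state, so $B$ respects the empty relation.

Identifying the two equal outputs, we have

$$\mathsf{Out}_n(u)=\{c,Fc,\dots,F^nc,F^{n+1}u\}.$$

All traces in the range of $F^n$ have the same prefix of length $n$. By Lemma 4, the output set of $\mathtt{fdbk}(B)$ is therefore the topological closure of $\{F^kc:k\geq0\}$.

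For part 1, take $\Gamma=\{0,1\}$ with blank $0$, $c=10^\omega$, and $F(u)(t)=u(t-2)\vee u(t-1)$. Then $F^kc=0^k1^{k+1}0^\omega$. The output prefixes that lie in $0^*1^+0$ are the words $0^k1^{k+1}0$, so the output set is not $\omega$-regular. But QLTL formulas over finite types translate into monadic second-order logic on $\mathbb N$, and so define only $\omega$-regular sets [13].

For part 2, let $f$ be the local update rule for the configurations of a deterministic Turing machine. Let $c$ be its initial configuration on a blank tape, with the head at position $0$. After $k$ steps, the nonblank cells lie in $[-k,k]$. Hence $F^kc$ is the $k$-th configuration, shifted right by $2k$.

Compose $\mathtt{fdbk}(B)$ in series with a stateless component that rejects exactly the symbols carrying a halting state. By (F2), the result is valid iff the machine never halts. ∎

Imposing the equation $u=v$ on $B$ would leave only $c$ and the fixed point of $F$ as outputs. The additional traces arise because $\mathsf{Feedback}$ resolves non-determinism afresh in each iteration.

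## 7 Related Work

The closest work is [1], which supplies the language, the semantics and the results (F1)–(F4). It also observes that feedback can produce an angelic update, which is what our use of $\mathtt{Arb}$ relies on. Preoteasa and Tripakis [2] define refinement-preserving feedback operators for non-deterministic and non-input-receptive systems, using unknown values and unit delays. As noted in [1], that work gives no closed forms for general components.

Convergence of feedback under strict causality is a classical idea, used for instance in FOCUS [14]. Sharf, Besselink and Johansson [15] use causality conditions to compose assume/guarantee contracts in networks with feedback. Lemma 4 is an argument of this family, carried out for partial, non-deterministic relations under the RCRS semantics.

The quantifier prefix in (2) is Henkin's [4], and the product of MPTs has the form of Barwise's branching of monotone quantifiers [7]. Enderton [5] and Walkoe [6] related such prefixes to existential second-order logic. Kontinen and Väänänen [8] proved a version with a free relation symbol for dependence logic. Game and transition logics with related constructs appear in [9, 10], and our clause for serial composition in Lemma 6 parallels one of Galliani's [9]. The new points in Theorem 1 are that a fixed RCRS diagram realizes the prefix, and that arbitrarily nested feedback adds no further expressive power.

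Third-order arithmetic also arises in temporal logics over sets of traces [17, 18]. Iterated finite-state transducers are known to go beyond regular languages [16]. Theorem 6 finds this phenomenon inside a single loop free feedback.

## 8 Conclusion

We gave a polynomial-time normal form for all well formed RCRS components. With auxiliary natural numbers, arrays and lists, loop free components simplify to atoms, and so do deterministic components whenever they denote a GPT. When non-determinism and algebraic loops occur together, denoting a GPT is no longer enough over any Borel signature.

Some questions remain:

- Which subclasses of non-deterministic, stateful, loop free components have decidable validity?
- Is there a refinement-preserving feedback operator on MPTs that agrees with that of [1] on decomposable components and keeps finite-state loop free components finite-state?
- Can the formulas of §5.2 be reduced effectively enough for use in the RCRS toolset?

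## References

1. V. Preoteasa, I. Dragomir, S. Tripakis. The Refinement Calculus of Reactive Systems. arXiv:1710.03979. Journal version: *Information and Computation* 285:104819, 2022.
2. V. Preoteasa, S. Tripakis. Towards compositional feedback in non-deterministic and non-input-receptive systems. *LICS*, 2016.
3. V. Preoteasa, I. Dragomir, S. Tripakis. Mechanically proving determinacy of hierarchical block diagram translations. arXiv:1611.01337.
4. L. Henkin. Some remarks on infinitely long formulas. In *Infinitistic Methods*, 1961.
5. H. B. Enderton. Finite partially-ordered quantifiers. *Z. Math. Logik Grundlagen Math.* 16, 1970.
6. W. J. Walkoe. Finite partially-ordered quantification. *J. Symbolic Logic* 35, 1970.
7. J. Barwise. On branching quantifiers in English. *J. Philosophical Logic* 8, 1979.
8. J. Kontinen, J. Väänänen. On definability in dependence logic. *J. Logic, Language and Information* 18, 2009.
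9. P. Galliani. Transition semantics: the dynamics of dependence logic. arXiv:1203.0871.
10. J. van Benthem, S. Ghosh, F. Liu. Modelling simultaneous games in dynamic logic. *Synthese* 165, 2008.
11. Y. N. Moschovakis. *Descriptive Set Theory*, 2nd ed. AMS, 2009.
12. C. Freiling. Axioms of symmetry: throwing darts at the real number line. *J. Symbolic Logic* 51, 1986.
13. J. R. Büchi. On a decision method in restricted second order arithmetic. In *Logic, Methodology and Philosophy of Science*, 1962.
14. M. Broy, K. Stølen. *Specification and Development of Interactive Systems*. Springer, 2001.
15. M. Sharf, B. Besselink, K. H. Johansson. Contract composition for dynamical control systems: definition and verification using linear programming. arXiv:2211.01298.
16. M. Kutrib, A. Malcher, C. Mereghetti, B. Palano. Computational and descriptional power of nondeterministic iterated uniform finite-state transducers. arXiv:2205.15631.
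17. M. Lück. On the complexity of linear temporal logic with team semantics. arXiv:2004.12682.
18. M. Fortin, L. B. Kuijer, P. Totzke, M. Zimmermann. HyperLTL satisfiability is $\Sigma^1_1$-complete, HyperCTL* satisfiability is $\Sigma^2_1$-complete. arXiv:2105.04176.
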